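# Sharing the Width Doubles the Dimension: Tight Worst-Case Bounds for Exactly Capturing Knowledge Graphs with SpeedE

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge graph embedding model SpeedE roughly halves ExpressivE's inference time by replacing its learnable widths with one constant. This change preserves each core inference pattern, but it may increase the dimensionality needed to capture a knowledge graph (KG) exactly. We determine the worst-case increase. We prove that (1) every KG that ExpressivE captures in $d$ dimensions is captured by SpeedE in $2d$, and (2) all $2d$ dimensions are needed for an explicit KG with one relation and $8d$ entities. Moreover, (3) for every coordinate-wise convex model, the worst-case overhead over ExpressivE is infinite or an integer factor independent of $d$. Finally, (4) among semi-algebraic models of this kind with $k=1,\dots,6$ relation parameters per coordinate, the best factors are $\infty,4,2,2,2,1$. Within this class, SpeedE is therefore optimal for its four parameters, and removing another one at least doubles the worst-case dimensionality relative to SpeedE.

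## 1 Introduction

Geometric knowledge graph embedding models (gKGEs) such as ExpressivE (Pavlović and Sallinger, 2023) treat a triple as true if its entity pair lies in the region of its relation. Their cost depends on the number of coordinates and on the work done per coordinate.

**Redundancy Problem.** SpeedE (Pavlović and Sallinger, 2024) reduces the work per coordinate. It keeps four of ExpressivE's six relation parameters and scores a triple with 8 vector operations instead of 15. The two discarded widths are called redundant because each core inference pattern can be captured without them. This criterion does not tell us whether the smaller model needs more coordinates for the same data, or how many further parameters could be removed.

Table 1: Least worst-case dimensionality achievable by a semi-algebraic, coordinate-wise convex model with $k$ relation parameters per coordinate. Every entry is exact (Theorem 4.5). SpeedE attains the column $k=4$.

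| KGs to be captured exactly | $k=1$ | $2$ | $3$ | $4$ | $5$ | $\ge 6$ |
|---|---|---|---|---|---|---|
| Those of $d$-dimensional ExpressivE | $\infty$ | $4d$ | $2d$ | $\mathbf{2d}$ | $2d$ | $d$ |
| Those of $d$-dimensional SpeedE | $\infty$ | $2d$ | $2d$ | $\mathbf{d}$ | $d$ | $d$ |

**Challenge and Methodology.** Counting parameters suggests that SpeedE needs $6/4$ times as many dimensions as ExpressivE. To prove more, we must handle embeddings that encode the entities in a completely different way and mix several original coordinates into one. We construct KGs on which convexity makes such mixing useless, and then analyze what a single coordinate can do.

**Contribution.** For exact capture, we show that (1) twice the dimensionality always suffices for SpeedE, and (2) a small single-relation KG requires it. On this KG, SpeedE's saving in operations disappears. We then prove (3) that the worst-case overhead of any coordinate-wise convex model over ExpressivE is determined by the case $d=1$, and (4) the complete trade-off in Table 1. If only a perfect ranking is required, we place SpeedE's worst-case dimensionality on the KGs of $d$-dimensional ExpressivE between $3d/2-2$ and $2d$. We do not close this last gap.

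**Organization.** Section 2 discusses earlier work, and Section 3 fixes the definitions. Section 4 presents the bounds for exact capture. Section 5 turns to ranking and efficiency, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

**Region-based gKGEs.** BoxE (Abboud et al., 2020), ExpressivE, and octagon embeddings (Charpenay and Schockaert, 2024) capture every KG in sufficiently high dimension. Much of the further theory concerns the rules and ontologies that such models can represent (Gutiérrez-Basulto and Schockaert, 2018; Bourgaux et al., 2024; Charpenay and Schockaert, 2025; Lourenço et al., 2026).

**Dimensionality Bounds.** Wang et al. (2018) study the embedding sizes with which bilinear models simulate one another. Gokhale et al. (2026) bound the dimensionality of inner-product embeddings of hierarchies through sign rank. Like the counting bounds for sign rank, our Theorems 4.4 and 5.1 use the method of sign patterns (Warren, 1968).

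**Geometric Graph Representations.** The closest analogue of fixing a width is the passage from boxicity to cubicity (Roberts, 1969). There, the loss can be logarithmic in the number of vertices (Chandran and Mathew, 2009). Our Lemma D.1 adapts the additivity of boxicity under joins (Cozzens and Roberts, 1983) to convex relation regions. The incidence bounds of Basit et al. (2021) separate half-spaces with fixed directions from those with variable directions. The column $k=1$ of Table 1 reflects this known phenomenon.

**Our work** compares the dimensionalities that two region-based models need on the same KG. We are not aware of an earlier dimensionality separation between SpeedE and ExpressivE, or of a tight trade-off between relation parameters and dimensionality for such models.

## 3 Background

### 3.1 Capturing Knowledge Graphs

A KG $G$ is a set of triples $r(h,t)$ over finite sets $\boldsymbol E$ of entities and $\boldsymbol R$ of relations. As in Pavlović and Sallinger (2024), every relation is assumed to be non-empty. An embedding *captures* $G$ if the triples it makes true are exactly those of $G$.

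**Convex Models.** A *convex embedding* of dimensionality $D$ consists of maps $f_1,\dots,f_D:\boldsymbol E\to\mathbb R$ and convex regions $P_{r,j}\subseteq\mathbb R^2$. Coordinate $j$ *accepts* $r(h,t)$ if $(f_j(h),f_j(t))\in P_{r,j}$, and *rejects* it otherwise. A triple is true if all coordinates accept it.

A (coordinate-wise) *convex model* $M$ is a family of permitted convex regions. We write $\dim_M(G)$ for the least dimensionality in which $M$ captures $G$, or $\infty$ if there is none.

We call $M$ a *$k$-parameter model* if its regions are the sets $\{(x,y):(x,y,\xi)\in Z\}$, $\xi\in\mathbb R^k$, for one semi-algebraic set $Z$. This means that $Z$ is a finite Boolean combination of polynomial inequalities.

**Price.** The worst-case cost of replacing a model $M_0$ by $M$ is

$$\operatorname{price}_{M_0\to M}(d)=\sup\{\dim_M(G):\dim_{M_0}(G)\le d\}.$$

### 3.2 The ExpressivE and SpeedE Models

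**Representation.** A region of ExpressivE, abbreviated $\mathsf E$, is the intersection of a *head band* and a *tail band*:

$$|x-c-sy|\le w_h,\qquad |y-c'-s'x|\le w_t. \tag{1}$$

SpeedE, abbreviated $\mathsf S$, sets all widths to one constant $w>0$. By rescaling, $\dim_{\mathsf S}$ does not depend on $w$. The variant Min_SpeedE has the same regions, so all results on capture apply to it as well.

**Scoring.** Let $\tau$ be a left-hand side in (1), and let $w$ be the width of its band. Its distance is $\tau/m^i$ if $\tau\le w$, and $\tau m^o-\kappa$ otherwise, where

$$\kappa=\frac{m^o(m^o-1)}{2}-\frac{m^i-1}{2m^i}.$$

A triple's score is the negative Euclidean norm of all these distances. ExpressivE uses $m^i=m^o=2w+1$. SpeedE uses $m^i=2s^iw+1$ and $m^o=2s^ow+1$, with two scalars $s^i\in[0,1]$ and $s^o\ge s^i$ per relation.

## 4 The Price of Removing Parameters

Section 4.1 determines the price of SpeedE. Section 4.2 extends the analysis to other convex models.

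### 4.1 SpeedE

We start with the upper bound.

**Theorem 4.1.** *Every KG $G$ satisfies $\dim_{\mathsf E}(G)\le\dim_{\mathsf S}(G)\le2\dim_{\mathsf E}(G)$.*

**Intuition.** If all entities lie in a tiny interval, a band of fixed width acts as a half-plane. Two SpeedE coordinates then supply the four sides of a parallelogram. This construction wastes one side of every band, yet it is optimal in the worst case.

**The Example.** Let $\boldsymbol u_1,\dots,\boldsymbol u_d$ be the standard basis of $\mathbb R^d$. The entities of $G_d$ are the $8d$ points $x\boldsymbol u_i$ with $x\in\{\pm1,\pm3,\pm4,\pm5\}$. There is one relation $r$, and $r(\boldsymbol x,\boldsymbol y)$ holds iff

$$|y_i-3x_i|\le15\quad\text{and}\quad|3y_i-2x_i|\le17\qquad\text{for all } i. \tag{2}$$

**Theorem 4.2.** *For every $d\ge1$, $\dim_{\mathsf E}(G_d)=d$ and $\dim_{\mathsf S}(G_d)=2d$. Hence $\operatorname{price}_{\mathsf E\to\mathsf S}(d)=2d$. More generally, an ExpressivE embedding has dimensionality at least $2d$ if*

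1. *it captures $G_d$ with $w_h=w_t$ in each coordinate, or*
2. *it captures $G_d$ together with the inverse of $r$, using the same width vector for both relations.*

Thus, neither a learnable scalar width per relation nor a learnable width vector shared by all relations avoids the factor of two.

**Intuition.** In one dimension, the triples of $G_1$ force the tail bands of $r$ and its inverse to cross twice. Their upper boundaries cross among the negative entities, and their lower boundaries cross among the positive ones. For bands of equal width, both crossings would have the same first coordinate. So $G_1$ needs two coordinates. Convexity prevents any coordinate from serving two of the $d$ copies of $G_1$ in $G_d$.

### 4.2 Beyond SpeedE

One might hope for another simplification of ExpressivE whose price is, say, $1.2d$. No convex model has such a price.

**Theorem 4.3.** *For every convex model $M$ and every $d\ge1$,*

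$$\operatorname{price}_{\mathsf E\to M}(d)=d\cdot\operatorname{price}_{\mathsf E\to M}(1).$$

The theorem assumes nothing about how regions are parameterized. If a convex model needs a second coordinate for even one KG of one-dimensional ExpressivE, then its price is at least $2d$ for every $d$.

**Tests.** Our next bound needs neither convexity nor a coordinate-wise structure. A *$k$-parameter test of complexity $\sigma$* assigns a vector $\xi_r\in\mathbb R^k$ to each relation. It accepts or rejects $r(h,t)$ according to the signs of at most $\sigma$ polynomials of degree at most $\sigma$, evaluated at $\xi_r$. The polynomials and the decision rule may depend arbitrarily on $(h,t)$, but not on $r$. Entity embeddings and shared parameters are therefore unrestricted.

**Theorem 4.4.** *For all integers $d,k,\sigma,T\ge1$, there are KGs $Q$ and $Q'$ with $\dim_{\mathsf E}(Q)\le d$ and $\dim_{\mathsf S}(Q')\le d$ such that every conjunction of $D\le T$ $k$-parameter tests of complexity $\sigma$ satisfies the following.*

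1. *If it captures $Q$, then $D\lfloor2k/3\rfloor\ge4d$.*
2. *If it captures $Q'$, then $D\lfloor k/2\rfloor\ge2d$.*

For $k\ge2$, choosing $T=4d$ makes the restriction $D\le T$ irrelevant.

**Intuition.** In $Q$, each of the $4d$ parallelogram sides must be determined by a single test. One side takes two parameters, and two parallel sides take three. A test with four parameters therefore handles no more sides than a test with three.

**Theorem 4.5.** *For all $d\ge1$ and $k\ge2$, the minima over all $k$-parameter convex models $M$ are*

$$\min_M\operatorname{price}_{\mathsf E\to M}(d)=d\left\lceil\frac{4}{\lfloor2k/3\rfloor}\right\rceil,\qquad \min_M\operatorname{price}_{\mathsf S\to M}(d)=d\left\lceil\frac{2}{\lfloor k/2\rfloor}\right\rceil.$$

*For each fixed $M$, the lower bounds hold on KGs with $O(d)$ entities and $O(1)$ relations. For $k=1$, both prices are infinite.*

## 5 Ranking and Efficiency

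### 5.1 Ranking

KG completion is evaluated by ranks, so we also consider a weaker requirement than capture. An embedding *ranks $G$ perfectly* if, for every query $r(h,?)$ or $r(?,t)$, all answers in $G$ score strictly higher than all other entities. SpeedE still needs additional dimensions, even with its two distance slopes.

**Theorem 5.1.** *Let $d\ge1$.*

1. *Every KG $G$ with $\dim_{\mathsf E}(G)\le d$ is ranked perfectly by ExpressivE in $d$ dimensions, and by SpeedE in $2d$ dimensions for a suitable $w$.*
2. *For some such KG, every SpeedE embedding that ranks it perfectly has dimensionality at least $3d/2-2$.*

### 5.2 Space and Time Efficiency

**Inference Time.** We use the counts of Pavlović and Sallinger (2024): 15 vector operations for ExpressivE and 8 for SpeedE, on vectors whose length is twice the dimensionality. Suppose that each model uses the least dimensionality that captures the KG. By Theorem 4.1, SpeedE's speed-up then lies between $15/16$ and $15/8$. The lower end is attained on $G_d$ (Table 2).

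Table 2: Least cost of capturing $G_{32}$, which has 256 entities and one relation.

| Model | Dim. | Scalar operations per triple | #Parameters |
|---|---|---|---|
| ExpressivE | 32 | 960 | 8,384 |
| SpeedE | 64 | 1,024 | 16,642 |

**Model Size.** For $k=2,3,4,5,6$, the first row of Table 1 gives $8d,6d,8d,10d,6d$ parameters per relation. In the worst case, no model with $k<6$ therefore saves relation parameters over ExpressivE, and each at least doubles the entity parameters.

## 6 Conclusion

For exact capture, SpeedE's shared width costs a factor of exactly two in worst-case dimensionality. No semi-algebraic, coordinate-wise convex model with fewer than six relation parameters per coordinate does better. SpeedE's gains on benchmarks must thus rest on properties of the data, the score, or the training, since its regions never capture a KG in fewer dimensions than ExpressivE's.

## 7 Limitations and Ethical Impact

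### 7.1 Limitations

Our bounds are worst-case statements about real-valued parameters, and they do not contradict SpeedE's experimental results. The simulations preserve triples but need not preserve inference patterns. While $G_d$ is small, we have not optimized the sizes of the other KGs, and the one in Theorem 4.3 is extremely large. The exact overhead for ranking remains open.

### 7.2 Ethical Impact

This work is theoretical and uses no data. We see no specific ethical risk.

## A Organization

Section B collects the tools we use. Sections C–G prove Theorems 4.1–4.5, and Section H proves Theorem 5.1.

## B Notation and Tools

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for the all-ones vector. We use two published results.

**Fact B.1** (Warren, 1968; Pollack and Roy, 1993). *For fixed $k$ and $\sigma$, any $N\ge1$ real polynomials of degree at most $\sigma$ in $k$ variables take $O(N^k)$ sign vectors in $\{-,0,+\}^N$. The constant depends only on $k$ and $\sigma$.*

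**Fact B.2** (Szemerédi, 1975). *For all $\varepsilon>0$ and $N$, and all sufficiently large $p$, every subset of $\{0,\dots,p-1\}$ of size at least $\varepsilon p$ contains an $N$-term arithmetic progression with positive difference.*

Apply a map $z\mapsto\alpha+\beta z$ with $\beta\ne0$ to both $x$ and $y$. The image of a region (1) is again such a region, with the same slopes and with both widths multiplied by $|\beta|$. We use this freely.

**Lemma B.3.** *A KG with $\dim_{\mathsf E}(G)\le d$ is captured by a $d$-dimensional ExpressivE embedding in which all slopes are non-zero and each $f_j$ is an injection into the non-negative integers.*

*Proof.* If necessary, add coordinates that accept all triples. Since there are finitely many triples, we can enlarge all widths slightly without making a false triple true. Now every true triple satisfies all its inequalities strictly, and every false triple violates one strictly. A small perturbation makes all slopes non-zero and all entity coordinates distinct and rational. Finally, scale and translate each coordinate. ∎

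## C Proof of Theorem 4.1

The first inequality holds because SpeedE regions are ExpressivE regions.

For the second, take an embedding from Lemma B.3 and fix one of its coordinates $f$. Each region is the intersection of four half-planes whose boundaries are not parallel to an axis. Each half-plane can thus be written as $\epsilon(x-sy)\le b$ with $\epsilon=\pm1$, and also in the same form with $x$ and $y$ exchanged.

Replace $f$ by $\lambda f$ with $\lambda>0$. The half-plane becomes $\epsilon(x-sy)\le\lambda b$. The set

$$\lambda b-2w\le\epsilon(x-sy)\le\lambda b$$

is a head band of width $w$. For small $\lambda$, its left inequality holds for all entity pairs, simultaneously for all of the finitely many half-planes. So a head band of width $w$ can replace any one half-plane, and by symmetry so can a tail band.

Two SpeedE coordinates, both equal to $\lambda f$, provide four bands per relation. They therefore replace the original coordinate. ∎

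## D Proof of Theorem 4.2

We first show that the copies of $G_1$ cannot share coordinates, and then that each copy needs two.

**Lemma D.1 (Joins).** *Let the entities of $G$ be partitioned into $\boldsymbol E_1,\dots,\boldsymbol E_d$. Suppose that every relation holds on all pairs $(e,e)$ and on all pairs from different parts. Then every convex embedding that captures $G$ has disjoint sets of coordinates $J_1,\dots,J_d$ such that $J_i$ alone captures the restriction of $G$ to $\boldsymbol E_i$.*

*Proof.* Let $J_i$ be the set of coordinates that reject some triple with both entities in $\boldsymbol E_i$. These coordinates capture the restriction, so only disjointness needs proof.

Fix $j$, and let $u$ and $v$ minimize and maximize $f_j$. If they lie in different parts, every relation holds on all of $\{u,v\}^2$. By convexity, every region contains $[f_j(u),f_j(v)]^2$, so $j$ rejects nothing.

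Otherwise, $u,v\in\boldsymbol E_i$ for some $i$. For $h,t\notin\boldsymbol E_i$ and any relation $r$, both $r(u,t)$ and $r(v,t)$ are true. By convexity, $j$ accepts $r(h,t)$. Hence $j$ can belong only to $J_i$. ∎

Write the entities of $G_1$ as $(a_1,\dots,a_4)=(-5,-4,-3,-1)$ and $(b_1,\dots,b_4)=(1,3,4,5)$, and call these two sets $A$ and $B$. Evaluating (2) shows that $r$ holds on $A^2$ and on $B^2$, and that

$$\begin{aligned} r(a_i,b_j)&\iff j<i,\ \text{ or } j=i \text{ is even},\\ r(b_j,a_i)&\iff j<i,\ \text{ or } j=i \text{ is odd}.\end{aligned} \tag{3}$$

**Lemma D.2 (One Coordinate).** *No one-dimensional ExpressivE embedding captures both the relation $r$ of $G_1$ and its inverse with tail bands of equal width.*

*Proof.* Suppose that one does, with region $P$ for $r$ and $P'$ for its inverse. From now on, $a_i$ and $b_i$ denote the positions of the entities in this embedding.

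*Step 1: The order is forced.* The *row* of $e$ is $\{t:r(e,t)\}$, and its *column* is $\{h:r(h,e)\}$. By convexity, a row or column contains every entity in its convex hull. By (3), $A$ is the row of $a_1$ and $B$ is the row of $b_4$. Their hulls are thus disjoint. After a reflection, we may assume that $A$ lies to the left of $B$.

The sets $A\cup\{b_1,\dots,b_j\}$ for $j=1,2,3$ are the column of $a_1$, the row of $a_2$, and the column of $a_3$. The sets $B\cup\{a_{i+1},\dots,a_4\}$ for $i=1,2,3$ are the column of $b_1$, the row of $b_2$, and the column of $b_3$. Hence

$$a_1<a_2<a_3<a_4<b_1<b_2<b_3<b_4.$$

*Step 2: Every side is needed.* Consider the four points $(a_i,b_i)$ above the diagonal and the four points $(b_i,a_i)$ below it. By (3), each lies in exactly one of $P$ and $P'$, and on each side of the diagonal membership alternates with $i$. Both regions contain the diagonal segment $\Delta$ from $(a_1,a_1)$ to $(b_4,b_4)$.

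Let $\{U,U'\}=\{P,P'\}$. We claim that the segment between any two of the four points missing from $U$ meets $U$. If the two points lie on opposite sides of the diagonal, the segment meets $\Delta$.

Otherwise, they have indices $i$ and $i+2$ on the same side. Let $z\in U\setminus U'$ be the point with index $i+1$ on that side. The vertical line through $z$ meets the segment in a point $q$ and meets $\Delta$ in a point $o$. Here $q\in U'$ by convexity, and $q$ and $z$ lie on the same side of $o$. Since $o,q\in U'$ and $z\notin U'$, the point $q$ lies between $o$ and $z$. Thus $q\in U$, which proves the claim.

The region $U$ is the intersection of four closed half-planes. The complement of each is convex and disjoint from $U$, so it contains at most one of the four missing points. Consequently, each half-plane excludes exactly one of them.

*Step 3: Equal widths are impossible.* Write the tail bands of $P$ and $P'$ as $|y-\ell(x)|\le w$ and $|y-\ell'(x)|\le w$, with $\ell,\ell'$ affine. Put $\delta=\ell-\ell'$.

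By Step 2, the half-plane $y\le\ell(x)+w$ excludes one of the eight points, say $(x,y)$, and this point lies in $P'$. Since $(x,x)\in P$, we have $y>x$, so $x\in A$. Moreover,

$$\ell(x)+w<y\le\ell'(x)+w.$$

Thus $\delta$ is negative somewhere on $A$. In the same way, the half-plane $y\ge\ell(x)-w$ shows that $\delta$ is positive somewhere on $B$. Exchanging $P$ and $P'$ shows that $\delta$ is positive somewhere on $A$ and negative somewhere on $B$.

So $\delta$ is a non-zero affine function with a zero in each of two disjoint intervals, which is impossible. ∎

*Proof of Theorem 4.2.* Condition (2) is a $d$-dimensional ExpressivE embedding. Its planar region contains $(x,x)$, $(x,0)$, and $(0,x)$ whenever $|x|\le5$. Hence Lemma D.1 applies, with one part per axis and with or without the inverse relation. Each part induces a copy of $G_1$.

Since $G_1$ has false triples, each $J_i$ is non-empty. This gives $\dim_{\mathsf E}(G_d)=d$.

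In case 2, Lemma D.2 gives $|J_i|\ge2$. In case 1, suppose that a single coordinate with $w_h=w_t$ captures $G_1$. Exchanging $x$ and $y$ yields a region for the inverse relation with tail width $w_h=w_t$, contrary to Lemma D.2. So $|J_i|\ge2$ here too, and both cases need $2d$ coordinates.

SpeedE falls under case 1, and Theorem 4.1 gives the matching upper bound. ∎

## E Proof of Theorem 4.3

Let $\rho=\operatorname{price}_{\mathsf E\to M}(1)\ge1$. The price is non-decreasing in $d$, so we may assume $\rho<\infty$.

A KG with $\dim_{\mathsf E}\le d$ is the intersection of $d$ KGs with $\dim_{\mathsf E}\le1$. Concatenating their $M$-embeddings gives the upper bound $\rho d$.

For the lower bound, choose $G$ with $\dim_{\mathsf E}(G)\le1$ and $\dim_M(G)=\rho$. By Lemma B.3, a one-dimensional ExpressivE embedding captures $G$ with its entities $v$ at distinct positions $z_v\in\{0,\dots,N-1\}$, for some $N\ge2$. Put

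$$D=\rho d,\qquad K=8D^2d^4,\qquad\varepsilon=\tfrac12K^{-D(2d+1)}.$$

Let $p>K$ be a prime large enough for Fact B.2.

**Construction.** The KG $G^*$ has entity set $\mathbb Z_p^2$. For $i\in[d]$, the $i$-th ExpressivE coordinate of $e=(e_1,e_2)$ is

$$x_i(e)=(e_1+ie_2)\bmod p\in\{0,\dots,p-1\}.$$

For a uniformly random $e$, these coordinates are uniform and pairwise independent. A *fiber* of $x_i$ is a set $x_i^{-1}(a)$.

There is a relation $(i,\alpha,\beta,r)$ for every $i\in[d]$, every relation $r$ of $G$, and every progression $\alpha,\alpha+\beta,\dots,\alpha+(N-1)\beta$ in $\{0,\dots,p-1\}$ with $\beta>0$. In coordinate $i$, its region is the image of the region of $r$ under $z\mapsto\alpha+\beta z$. In all other coordinates, it accepts every entity pair. Discard any empty relations. Then $\dim_{\mathsf E}(G^*)\le d$.

Consider an $M$-embedding that captures $G^*$ with at most $D$ coordinates $f_j$. It suffices to show that it has at least $\rho d$ coordinates.

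**Step 1: Most entities are extreme in at most one fiber.** For each $j$, sort the entities by $f_j$, breaking ties arbitrarily. Cut this list into $K$ consecutive blocks of size at most $2p^2/K$, and let $q_j(e)\in[K]$ be the block of $e$. Let $\mathrm{lo}_{ji}(a)$ and $\mathrm{hi}_{ji}(a)$ be the minimum and maximum of $q_j$ on the fiber $x_i^{-1}(a)$. Call $e$ *$(j,i)$-extreme* if

$$q_j(e)\in\{\mathrm{lo}_{ji}(x_i(e)),\ \mathrm{hi}_{ji}(x_i(e))\}.$$

Fix $j$, and let $\mu_i(q)$ be the fraction of values $a$ with $q\in\{\mathrm{lo}_{ji}(a),\mathrm{hi}_{ji}(a)\}$. Then $\sum_q\mu_i(q)\le2$. For $i\ne i'$, pairwise independence bounds the probability that $e$ is both $(j,i)$-extreme and $(j,i')$-extreme by

$$\sum_q\min\Big\{\frac2K,\ \mu_i(q)\mu_{i'}(q)\Big\}\le\sqrt{\frac2K}\sum_q\sqrt{\mu_i(q)\mu_{i'}(q)}\le2\sqrt{\frac2K}.$$

The last step is the Cauchy–Schwarz inequality.

Call $e$ *good* if, for every $j$, it is $(j,i)$-extreme for at most one $i$. By a union bound, the fraction of entities that are not good is at most $Dd^2\sqrt{2/K}=1/2$.

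**Step 2: A uniform set of entities.** Color $e$ by the tuple of all values $q_j(e)$, $\mathrm{lo}_{ji}(x_i(e))$, and $\mathrm{hi}_{ji}(x_i(e))$. There are at most $K^{D(2d+1)}$ colors. Hence some set $C$ of at least $\varepsilon p^2$ good entities has a single color.

Whether an entity is $(j,i)$-extreme depends only on its color. Let $J_i$ be the set of those $j$ for which the members of $C$ are $(j,i)$-extreme. The sets $J_1,\dots,J_d$ are disjoint because these entities are good.

**Step 3: Each $J_i$ captures a copy of $G$.** Fibers have $p$ elements, so $|x_i(C)|\ge\varepsilon p$. By Fact B.2, $x_i(C)$ contains an $N$-term progression with some start $\alpha$ and difference $\beta>0$. For each entity $v$ of $G$, choose $e_v\in C$ with $x_i(e_v)=\alpha+\beta z_v$. These entities and the relations $r^*=(i,\alpha,\beta,r)$ form a copy of $G$.

Let $j\notin J_i$ and fix a relation $r$. Choose a triple $r(u,v)\in G$. Then $r^*$ holds on $F_u\times F_v$, where $F_u$ and $F_v$ are the fibers of $x_i$ through $e_u$ and $e_v$.

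Neither $e_u$ nor $e_v$ is $(j,i)$-extreme. So each of these fibers meets a block before, and a block after, the block that contains $C$. Therefore, the convex hull of $f_j(F_u)\times f_j(F_v)$ contains $f_j(C)\times f_j(C)$. By convexity, coordinate $j$ accepts every $r^*$-triple over $C$.

Thus only coordinates in $J_i$ reject triples of the copy, so they alone capture it. This gives $|J_i|\ge\rho$ for each $i$, and hence at least $\rho d$ coordinates in total. ∎

## F Proof of Theorem 4.4

**The Regions.** For $\theta=(s_1,u_1,v_1,s_2,u_2,v_2)$, let

$$P_\theta=\{(x,y):-v_b\le y-s_bx\le u_b\ \text{ for } b=1,2\},$$

and put $\theta^\circ=(\tfrac12,\tfrac54,\tfrac54,2,\tfrac52,\tfrac52)$. For $\theta$ near $\theta^\circ$, this is an ExpressivE region. Band 1 is a tail band of width $(u_1+v_1)/2$, and band 2 is a head band of width $(u_2+v_2)/(2s_2)$.

Let $L=T+1$. For each of the four sides, fix $L$ distinct *head values* $x$ in the interval given in Table 3. The table also defines a sign $\epsilon_x$ and a linear function $\lambda_x$.

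Table 3: The four sides of $P_\theta$.

| Side | Interval for $x$ | $\epsilon_x$ | $\lambda_x(\theta)$ |
|---|---|---|---|
| band 2, upper | $(-1,-5/6)$ | $+1$ | $u_2+s_2x$ |
| band 1, upper | $(-5/6,-1/2)$ | $+1$ | $u_1+s_1x$ |
| band 1, lower | $(1/2,5/6)$ | $-1$ | $v_1-s_1x$ |
| band 2, lower | $(5/6,1)$ | $-1$ | $v_2-s_2x$ |

At $\theta^\circ$, the upper sides meet at $x=-5/6$ and the lower sides meet at $x=5/6$. For each head value, the listed side is thus strictly the first one reached from $(x,0)$ in the vertical direction $\epsilon_x$. It is reached at distance $\lambda_x(\theta^\circ)\in(1/2,1)$. Also, $(z,z)$, $(z,0)$, and $(0,z)$ are interior to $P_{\theta^\circ}$ for $|z|\le1$.

By continuity, there is a cube $\Theta_0$ around $\theta^\circ$ on which the following hold.

* **(P1)** $P_\theta$ contains $(z,z)$, $(z,0)$, and $(0,z)$ for all $|z|\le1$.
* **(P2)** For every head value $x$, we have $0<\lambda_x(\theta)<1$. For $y\in[0,1]$, the point $(x,\epsilon_xy)$ lies in $P_\theta$ iff $y\le\lambda_x(\theta)$.

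**The KG.** Let $n$ be large. All constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d,k,\sigma,T$ and the choices above.

The KG $Q$ has one entity at $x\mathbf 1\in\mathbb R^d$ for each head value $x$, and one at $\pm\frac mn\boldsymbol u_i$ for each $m\in[n]$ and $i\in[d]$. Each $\boldsymbol\theta=(\theta_1,\dots,\theta_d)\in\Theta:=\Theta_0^d$ defines a binary relation on these entities through the regions $P_{\theta_1},\dots,P_{\theta_d}$. The relations of $Q$ are the finitely many distinct relations obtained in this way. They partition $\Theta$ into measurable classes, and $\dim_{\mathsf E}(Q)\le d$.

A *probe* is a pair $(i,x)$ of an index $i\in[d]$ and a head value. There are $4Ld$ probes. The entity pairs of a probe are $(x\mathbf 1,\epsilon_x\frac mn\boldsymbol u_i)$ for $m\in[n]$, and its linear function is $\boldsymbol\theta\mapsto\lambda_x(\theta_i)$.

By (P1) and (P2), the $m$-th pair is true iff $m\le n\lambda_x(\theta_i)$. So each probe has a *first false pair*, whose index confines the probe's function to an interval of length $1/n$. We use the following volume bound, which follows from a linear change of variables.

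* **(V)** If $q$ linearly independent probe functions are each confined to an interval of length $1/n$, the resulting subset of $\Theta$ has volume $O(n^{-q})$.

**Step 1: Assigning probes to tests.** Suppose that $D\le T$ tests capture $Q$. For each relation, assign each probe to a test that rejects its first false pair. There are at most $T^{4Ld}$ assignments. Hence the relations that use some fixed assignment $\pi$ correspond to a set $\Theta_\pi\subseteq\Theta$ of volume $\Omega(1)$.

**Step 2: Each test has rank at most $k$.** Fix a test. By Fact B.1, it has $O(n^k)$ acceptance patterns on the $4Ldn$ probe pairs as the relation varies.

Consider a relation that uses $\pi$ and a probe that $\pi$ assigns to this test. The test accepts all true pairs and rejects the first false one. So the first false pair is the first pair of the probe that the test rejects, and it is determined by the acceptance pattern.

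Suppose that the functions of the assigned probes had rank at least $k+1$. By (V), $\Theta_\pi$ would be covered by $O(n^k)$ sets of volume $O(n^{-k-1})$. This is impossible for large $n$.

**Step 3: Counting sides.** Each of the $4d$ sides has $L>D$ probes, so $\pi$ assigns two of them to the same test. Give the side to that test. The functions of these two probes span the slope $s_b$ and the offset ($u_b$ or $v_b$) of the side, viewed as coordinate functions on $\Theta$.

Different sides have different offsets, and each slope belongs to two sides. A test that receives $g$ sides therefore has rank at least $g+g/2$. By Step 2, $g\le\lfloor2k/3\rfloor$. Summing over all tests proves part 1.

**SpeedE Regions.** For part 2, impose $v_1=\frac52-u_1$ and $v_2=\frac52s_2-u_2$. Both widths now equal $5/4$, and $\theta^\circ$ satisfies these equations. Let $(s_1,u_1,s_2,u_2)$ range over a cube small enough that $\theta\in\Theta_0$, and define $Q'$ as before. Then $\dim_{\mathsf S}(Q')\le d$.

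Repeat Steps 1–3 with $4d$-dimensional volume, using only the probes of the $2d$ upper sides. These sides share neither slopes nor offsets, so a test that receives $g$ of them has rank at least $2g$. Hence $D\lfloor k/2\rfloor\ge2d$. ∎

## G Proof of Theorem 4.5

**Lower Bounds.** Every coordinate of a $k$-parameter model $M$ is a $k$-parameter test whose complexity $\sigma$ depends only on $M$. For $k=1$, Theorem 4.4 excludes every dimensionality $D\le T$. Since $T$ is arbitrary, both prices are infinite.

For $k\ge2$, take $Q$ from Section F with $d=1$ and $T=4$. Then $\dim_M(Q)\ge\lceil4/\lfloor2k/3\rfloor\rceil$. Choose one defining $\theta$ for each relation of $Q$. Place a copy of the entities of $Q$ on each axis of $\mathbb R^d$, and let each relation use its region $P_\theta$ in all $d$ coordinates.

The resulting KG has $O(d)$ entities, $O(1)$ relations, and $\dim_{\mathsf E}\le d$. By (P1), each axis induces a copy of $Q$, and the hypotheses of Lemma D.1 hold. Thus $M$ needs at least $d\cdot\dim_M(Q)$ coordinates. The same argument with $Q'$ gives the second lower bound.

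**Upper Bounds.** A model may leave parameters unused, so four models cover all cases.

* For $k=2$, use single bands of width $w$ with parameters $(c,t)$, $t\ne0$. The center is $c$ and the slope is $t-1/t$. The band is a head band if $t>0$ and a tail band if $t<0$, and each type attains every slope. (For $t=0$, take the empty region.) Two such coordinates replace a SpeedE coordinate. By Theorem 4.1, four replace an ExpressivE coordinate.
* For $k=3$, use single tail bands with a learnable width. A head band with non-zero slope is also such a tail band. By Lemma B.3, $2d$ coordinates suffice for the KGs of $d$-dimensional ExpressivE, and hence for those of $d$-dimensional SpeedE.
* For $k=4,5$, use SpeedE and Theorem 4.1.
* For $k\ge6$, use ExpressivE. ∎

## H Proof of Theorem 5.1

**Part 1.** Take a capturing embedding of dimensionality $D$, where $D=d$ for ExpressivE and $D=2d$ for SpeedE. In SpeedE, set $s^i=s^o=1$.

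In both models, a band of width $w$ has $m^i=m^o=m=2w+1$. Its distance is $\tau/m<1/2$ inside the band. Outside the band, it is $(\tau-w)m+w/m\ge\tau-w$.

Now multiply all entity coordinates, centers, and widths by $\lambda$. True triples keep a score above $-\sqrt{2D}/2$. The score of each false triple tends to $-\infty$ as $\lambda\to\infty$. Hence the ranking is perfect for large $\lambda$.

**Part 2.** Take $Q$ from Section F with $L=2$ and large $n$. Select six head values, two for each upper side and one for each lower side. The functions of the corresponding $6d$ probes are linearly independent. By (V), the relations of $Q$ have $\Omega(n^{6d})$ distinct truth patterns on the $6dn$ pairs of these probes.

Suppose that a SpeedE embedding of dimensionality $D$ ranks $Q$ perfectly. We may assume $D\le2d$. For each relation and each of the six heads, there is a threshold such that a tail is true iff its squared distance norm is at most that threshold. The truth pattern is thus determined by $4D+8$ numbers: $4D$ centers and slopes, the scalars $s^i$ and $s^o$, and six thresholds.

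Fix an entity pair, and consider the comparison with its threshold as a condition on these numbers. The absolute values and the inside/outside distinctions split it into a number of cases bounded in terms of $d$, each described by linear inequalities. In each case, multiplying by $(m^i)^2>0$ gives a polynomial inequality of bounded degree.

By Fact B.1, there are $O(n^{4D+8})$ truth patterns, with a constant depending only on $d$. For large $n$, this forces $4D+8\ge6d$, that is, $D\ge3d/2-2$. ∎
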